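# Polynomial Value Iteration in Linear Memory for Long-run Average Reward in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run average reward of a Markov decision process (MDP) measures its steady-state performance. Value iteration (VI) is an attractive way to compute it, since VI stores only a few numbers per state. Ashok, Chatterjee, Daca, Křetínský and Meggendorfer showed how to stop VI with a guaranteed error on every finite MDP, but their algorithms can take exponentially many steps. We remove this exponential cost and keep the small memory. (1) We prove a stopping criterion that compares flows across cuts. (2) We give a deterministic VI that lowers upper bounds on whole sets of states and stops after polynomially many sweeps. One variant stores only $O(n)$ numbers for $n$ states. (3) We give a randomized variant, also storing $O(n)$ numbers, that needs only polynomially many ordinary Bellman updates, used as a black box.

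## 1 Introduction

Markov decision processes describe systems in which a controller chooses actions and chance determines their outcomes [18]. In verification these models are large, so the memory an algorithm needs matters as well as its running time.

**Long-run average reward.** Each action earns a reward, and the controller maximizes the limiting expected reward per step. We want to approximate this value within a given $\varepsilon$, with no assumption on connectivity or periodicity.

**Classical algorithms.** Linear programming solves the problem in polynomial time, and a recent preprint gives a strongly polynomial algorithm for linear programming [21]. The standard polynomial methods, however, maintain or factor matrices. Chatterjee, JafariRaviz, Saona and Svoboda [7] remark that they know of no linear-space algorithm for MDPs based on linear programming.

**Value iteration.** VI needs little memory, but its worst case is exponential even for reachability [14]. For Markov chains with $n$ states and least positive probability $p$, guessing values reduces the number of Bellman updates to $(n\log(1/\varepsilon)/p)^{O(\sqrt n)}$ [7]. That paper leaves open a subexponential bound for MDPs after polynomial-time preprocessing.

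**Value iteration for long-run average reward.** Ashok et al. [1] run VI in each maximal end component (MEC) and then on a quotient of the MDP. Their Theorems 3 and 4 state that this *local VI* and its *on-demand* variant return an $\varepsilon$-approximation, the latter terminating almost surely. Neither theorem bounds the work.

Lee and Ryu [15] and Zurek and Chen [20] later obtained error $O(1/k)$ after $k$ iterations on general MDPs. Their constants grow linearly with the span of a bias vector and with a measure of transient behaviour. Both can be exponential in the input size.

**Our contribution.** Let the MDP have $n$ states, $m$ actions and $N$ transitions. Let $H$ bound the bias spans of its MECs, and let $T$ bound the expected number of steps in its quotient. Our bounds depend on $H$, $T$ and $\varepsilon$ only through
$$\Lambda=\log_2\frac{4m(H+1)(T+1)}{\varepsilon}=O\Big(n\log\frac1p+\log\frac{2m}{\varepsilon}\Big).$$
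The algorithms do not need to know $H$ or $T$.

- *A stopping criterion.* If no set of states receives noticeably more flow than it emits, the current upper bound is close to the value (Theorem 2).
- *Polynomial value iteration.* A set that violates the criterion can be lowered as if it were one collapsed state. This gives the guarantee of local VI, at all states, within $O(n^2m\Lambda)$ sweeps over the model, with at most one minimum cut per sweep. A spanning forest can replace the minimum cut. The algorithm then remains deterministic and polynomial, and stores $O(n)$ numbers (Theorem 5(a,b)).
- *Ordinary Bellman updates.* With randomization, $\mathrm{poly}(n,\Lambda)$ expected calls to the Bellman operators of [1] suffice, again with $O(n)$ numbers (Theorem 5(c)). Weighted reachability is a special case, so for that objective this answers the question of [7] with a polynomial bound and linear space.

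We also obtain an on-demand version that always terminates, in time polynomial in the explored part (Corollary 1). We do not improve on the running time of linear programming. The exponents of the two linear-memory variants are large, and we report no experiments.

**Further related work.** A polynomial number of Bellman updates is not new if memory is unrestricted. It follows from the ellipsoid method [13], which stores an $n\times n$ matrix. For arbitrary $\ell_\infty$-contractions, polynomially many queries [8], quasipolynomial time [19] and then polynomial time (by OpenAI, see [11]) have been achieved. We know of no linear memory bound for these polynomial algorithms. For general convex feasibility, near-linear memory can force a number of queries that grows as a power of $1/\varepsilon$ [4]. Linear systems have a randomized linear-space solver [16], and deterministic MDPs have a polynomial VI [17].

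Shifting groups of states together goes back to aggregation methods [2]. The closest technique is that of van den Brand et al. [5], who solve the dual of transshipment by decreasing a barrier function along cuts found on trees. Our descent step follows their pattern. The constraints of an MDP do not form a network matrix, and Theorem 2 is what shows that cuts still suffice, even if values may only decrease. The comparison of a balanced directed chain with an undirected graph is familiar from [9]. Maximum spanning trees were proposed as preconditioners by Vaidya. Our randomized search uses the smoothing idea of [12].

Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Markov decision processes

An MDP has a finite state set $S$ and nonempty, pairwise disjoint, finite sets $\mathsf{Av}(s)$ of actions. An action $a$ belongs to a state $s_a$, earns $r(a)\in[0,1]$, and leads to $j$ with probability $\Delta(a,j)$. Other reward ranges are handled by rescaling. A *transition* is a pair $(a,j)$ with $\Delta(a,j)>0$.

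For a vector $x$, put $\Delta_ax=\sum_j\Delta(a,j)x(j)$. The *Bellman update* at $s$ and the *slack* of $a$ are
$$(Bx)(s)=\max_{a\in\mathsf{Av}(s)}\big(r(a)+\Delta_ax\big),\qquad \sigma_a(x)=x(s_a)-r(a)-\Delta_ax .$$
We call $x$ a *supersolution* if all slacks are nonnegative, that is, if $Bx\le x$. We write $\mathrm{sp}(x)=\max x-\min x$, and $\mathbf 1_C$ for the indicator of $C$, with $\mathbf 1=\mathbf 1_S$.

**Long-run average reward.** The value of $s$ is
$$v(s)=\sup_\pi\liminf_{k\to\infty}\frac1k\,\mathbb E^\pi_s\sum_{i<k}r(a_i),$$
where $\pi$ ranges over all strategies.

**End components.** An end component consists of a set of states and a nonempty set of their actions, such that these actions never leave the set and connect it strongly. A MEC is a maximal one. Viewed as an MDP, a MEC $M$ has a constant value $v(M)$, and $Bh=h+v(M)\mathbf 1$ has a solution $h$ [18, Chaps. 8, 9]. Let $H$ be the least number such that every MEC has a solution with $\mathrm{sp}(h)\le H$.

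**Stopping MDPs.** A *stopping MDP* has nonnegative rewards and an extra terminal $\bot\notin S$, which every strategy reaches almost surely. Vectors are extended by $x(\bot)=0$. The optimal expected total reward $x^*\ge0$ is the unique fixed point of $B$, and $B^kx\to x^*$ for every $x$ [3]. By monotonicity,
$$Bx\le x\ \Rightarrow\ x^*\le x,\qquad Bx\ge x\ \Rightarrow\ x\le x^*. \tag{1}$$

For $0<\lambda<1$, the *discounted version* $M_\lambda$ of a model $M$ multiplies rewards by $\lambda$ and probabilities by $1-\lambda$, and sends the missing probability to $\bot$. It is stopping, and its Bellman operator is $x\mapsto\lambda B((1-\lambda)x/\lambda)$.

**Definition 1 (Weighted quotient).** Given a number $w(M)\in[0,1]$ for each MEC, form $Q(w)$ as follows. Merge each MEC into one state and delete the actions belonging to the MEC. Give all remaining actions reward $0$. At the state of each MEC $M$, add an action $\mathsf{stay}$ that earns $w(M)$ and leads to $\bot$.

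The quotient has no end components [10], so it is stopping. We identify every state with its image in the quotient.

**Theorem 1 ([1, Thm. 2], in total-reward form).** *If $w(M)=v(M)$ for every MEC, then the optimal total reward of $Q(w)$ is $v$.*

Let $Q^1$ be the quotient with all rewards set to $1$. The parameter $T$ is the largest optimal total reward of a state of $Q^1$.

### 2.2 Cost measures

The MDP is read-only. A *sweep* reads its actions one after another, each with its reward and successors. For memory bounds, suppose that the data of each action have a common denominator of at most $\ell$ bits. A *register* holds $O(\ell+\Lambda)$ bits.

## 3 Value Iteration Solutions

Sections 3.1–3.3 concern a stopping MDP, and there $n,m,N,\ell$ refer to that MDP. Section 3.4 returns to average reward.

### 3.1 Naive value iteration

A *collapsed update* of a set $C\subseteq S$ replaces a supersolution $x$ by a supersolution $x-\delta\mathbf 1_C$ with $\delta\ge0$. If $C$ is one state without self-loops, the largest admissible $\delta$ gives the Bellman update. In general, the largest $\delta$ gives the Bellman update of $C$ viewed as one state, with the differences inside $C$ frozen and the self-loop eliminated.

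Short of allowing all sets, the sets to be updated cannot be fixed from the graph of the model.

**Proposition 1.** *Let $A\subseteq S$ with $|A|\ge2$, and let $0<p\le1/(8n^2)$. There is a stopping Markov chain with the following properties.*

1. *Every state moves to every element of $S\cup\{\bot\}$ with probability at least $p$, and $\mathbf 1$ is a supersolution.*
2. *Starting from $\mathbf 1$, collapsed updates of sets other than $A$ need at least $1/(32n^3p)$ steps to bring any state of $A$ within $1/4$ of its value.*

The VI solvers with guarantees used in [1], namely those of [6, 14], start their upper bound at $\mathbf 1$ and update single states. They can therefore take time exponential in the encoding length of $p$.

#### Stopping criteria

Give each action a weight $\mu_a\ge0$, and let the transition $(a,j)$ carry the *flow* $\mu_a\Delta(a,j)$ from $s_a$ to $j$. For $C\subseteq S$, let $\mathrm{in}(C)$ be the total flow entering $C$. Let $\mathrm{out}(C)$ be the total flow leaving $C$, including flow to $\bot$. For a *supply* $t>0$ per state, define
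$$\mathrm{cut}(C)=\mathrm{in}(C)+\mathrm{out}(C),\qquad \mathrm{exc}_t(C)=t|C|+\mathrm{in}(C)-\mathrm{out}(C).$$
Our criterion bounds the excess of every set:
$$\mathrm{exc}_t(C)\le\frac{\mathrm{cut}(C)}{4n}\qquad\text{for all }C\subseteq S. \tag{SC}$$

**Theorem 2.** *If $x$ is a supersolution and $\mu,t$ satisfy (SC), then*
$$\sum_{s\in S}\big(x(s)-x^*(s)\big)\le\frac2t\sum_a\mu_a\sigma_a(x).$$

With zero excess everywhere, this is weak duality. The theorem says that a relative imbalance of $1/(4n)$ in every cut costs only a factor of two, however long the MDP takes to stop.

*Example 1.* Two states with reward $0$ move to each other with probability $1-p$ and otherwise stop. At $x=\mathbf 1$ both slacks are $p$, so a Bellman update gains only $p$. Give both actions weight $1/p$. Then (SC) holds for $t=1$, while for $t=2$ the set of both states violates it. Lowering this set removes the whole error. ∎

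### 3.2 Collapsed value iteration

Let $\theta\le1/2$ be a power of two. A *$\theta$-start* is a vector $x_0\in[0,2]^S$ whose slacks are all at least $\theta$. We assume that its entries are dyadic with at most $b$ bits. Our task is to approximate $x^*$ within $\theta$.

We weight each action by roughly the inverse of its slack and lower a set that has too much excess. Fix $\kappa\in\{1,N\}$ and put $\alpha=1/(32n\kappa)$. The procedure $\mathrm{Select}(\mu,t)$ finds the set as follows.

1. In one sweep, round each flow with relative error at most $\alpha$, and accumulate the rounded excess $\widetilde{\mathrm{exc}}_t(\{s\})$ of each state. Excess is additive over states.
2. View the rounded flows as edge weights of an undirected multigraph on $S\cup\{\bot\}$. If $\kappa=1$, keep all edges. Otherwise keep only a maximum spanning forest.
3. Let $c(C)$ be the weight of the kept edges crossing $C$. Maximize $\widetilde{\mathrm{exc}}_t(C)-c(C)/(8n)$ over $C\subseteq S$. Return a maximizer if the maximum is positive, and $\emptyset$ otherwise.

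**Lemma 1.** *If Select returns $\emptyset$, then (SC) holds. If it returns $C\ne\emptyset$, then $\mathrm{exc}_t(C)\ge\alpha\,\mathrm{cut}(C)$. For $\kappa=1$, it needs one minimum cut and stores $O(N)$ numbers. For $\kappa=N$, it needs $O(N\log 2n)$ operations and stores $O(n)$ numbers.*

Put $L=\lceil\log_2(4m/\theta)\rceil$ and $K=96mL/\alpha^2$. Let $\omega$ be the largest power of two with $(K+1)\omega\le\theta^2/(8n)$.

> **Algorithm 1: CollapsedVI$(x_0,\theta)$**
>
> 1. Set $x\gets x_0$ and $\beta\gets(K+1)\omega$.
> 2. For $t=1,2,4,\dots,2^L$, repeat:
>    - Let $C\gets\mathrm{Select}(\mu,t)$, where $\mu_a=1/(\sigma_a(x)-\beta)$.
>    - If $C=\emptyset$, end the phase for this $t$.
>    - Otherwise choose a power of two $\delta$ with $\alpha/8\le\delta\,\mathrm{cut}(C)\le\alpha/2$. Set $x\gets x-\delta\mathbf 1_C$ and $\beta\gets\beta-\omega$.
> 3. Return $x$.

The weights are recomputed during each sweep and are never stored. The margin $\beta$ serves only to keep the numbers short.

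**Theorem 3.** *Given a $\theta$-start, Algorithm 1 produces a decreasing sequence of supersolutions. At the end of phase $t$ we have $\sum_s(x(s)-x^*(s))\le4m/t$, so the output satisfies $x^*\le x\le x^*+\theta\mathbf 1$. The algorithm makes $O(\kappa^2n^2m\log(m/\theta))$ sweeps, and its numbers have $O(\ell+b+\log(m/\theta))$ bits.*

### 3.3 Black-box value iteration

Now suppose that the MDP is accessible only through *Bellman tests*: given $y$ and $s$, is $(By)(s)\le y(s)$? Flows cannot be read directly, but their size can be probed.

Let all slacks of $x$ be positive. For each of the $n^2$ pairs $s\in S$, $j\in(S\cup\{\bot\})\setminus\{s\}$, define
$$\rho_{sj}(x)=\min\Big(\{1/t\}\cup\Big\{\frac{\sigma_a(x)}{\Delta(a,j)}:a\in\mathsf{Av}(s),\ \Delta(a,j)>0\Big\}\Big).$$
For $j\in S$, this is the largest $\delta\le1/t$ such that $x+\delta\mathbf 1_{\{j\}}$ passes the test at $s$. For $j=\bot$, the same holds with $x-\delta\mathbf 1$. Bisection therefore evaluates the convex function
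$$\Phi_t(x)=t\sum_sx(s)-\sum_{s,j}\ln\rho_{sj}(x).$$

Theorem 2 implies that $\Phi_t$ can be decreased nearby whenever $x$ is far from $x^*$. The procedure $\mathrm{Guess}(x,t)$, specified in Appendix D, searches for such a decrease in coordinates given by a spanning tree. Put
$$\gamma=\frac1{128n^3},\quad L'=\Big\lceil\log_2\frac{16n^2}{\theta^2}\Big\rceil,\quad K'=\frac{72n^2L'}{\gamma},\quad k=\lceil\log_2(2(K'+L'+1))\rceil .$$

> **Algorithm 2: BlackBoxVI$(x_0,\theta)$**
>
> 1. Begin an attempt with $x\gets x_0$.
> 2. For $t=1,2,4,\dots,2^{L'}$, repeat until $k$ consecutive guesses are rejected:
>    - Let $x'\gets\mathrm{Guess}(x,t)$, and estimate $\Phi_t(x)-\Phi_t(x')$ within $\gamma/8$.
>    - If the estimate is at least $\gamma/4$, accept and set $x\gets x'$. Otherwise reject.
>    - If this attempt has accepted more than $K'$ guesses, go to step 1.
> 3. Put $y=x-\frac\theta2x_0$. If $(By)(s)>y(s)$ for all $s$, return $x$. Otherwise go to step 1.

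**Theorem 4.** *Given a $\theta$-start, every output of Algorithm 2 is a supersolution with $x^*\le x\le x^*+\theta\mathbf 1$. The expected number of tests is polynomial in $n$ and $\log(1/\theta)$, and the expected time is polynomial in these and $b$. The algorithm stores $O(n)$ numbers of $O(b+\log(n/\theta))$ bits.*

These bounds do not depend on the number of actions.

### 3.4 Local value iteration

We keep the decomposition of [1] and let Solve denote either algorithm above. Every discounted version of a model with rewards in $[0,1]$ has the $\lambda$-start $2\cdot\mathbf 1$. We use this to evaluate the MECs, and also to find a start for the undiscounted quotient. Let $\lambda_0$ be the largest power of two not exceeding $1/(2m)$.

> **Algorithm 3: PolynomialLocalVI$(\varepsilon)$**
>
> 1. Compute the MECs.
> 2. For each MEC $M$, compute $x\gets\mathrm{Solve}(M_\lambda,2\cdot\mathbf 1,\lambda)$ for $\lambda=\lambda_0,\lambda_0^2,\lambda_0^4,\dots$, until $\mathrm{sp}(x)+\lambda\le\varepsilon/2$. Set $w(M)\gets\min(1,\max x)$.
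> 3. Compute $y\gets\mathrm{Solve}(Q^1_\lambda,2\cdot\mathbf 1,\lambda)$ for $\lambda=\lambda_0,\lambda_0^2,\lambda_0^4,\dots$, until $\max y\le1/2$.
> 4. With the last $\lambda$ of step 3, let $\theta$ be the largest power of two not exceeding $\min(\lambda,\varepsilon)/2$. Return $\mathrm{Solve}(Q(w),\mathbf 1+y,\theta)$.

**Theorem 5 (Main theorem).** *For every MDP and every $\varepsilon\in(0,1)$, Algorithm 3 returns a vector $x$ with*
$$v(s)\le x(s)\le v(s)+\varepsilon\qquad\text{for all }s\in S.$$
*Its cost is as follows.*

- *(a) With Algorithm 1 and minimum cuts, it is deterministic and makes $O(n^2m\Lambda)$ sweeps, with at most one minimum cut per sweep. It uses $O(N)$ registers.*
- *(b) With Algorithm 1 and spanning forests, it is deterministic and makes $O(N^2n^2m\Lambda)$ sweeps of $O(N\log2n)$ operations each. It uses $O(n)$ registers.*
- *(c) With Algorithm 2, it accesses the model after step 1 only through Bellman updates of MECs and weighted quotients. The expected number of updates and of further operations is $\mathrm{poly}(n,\Lambda)$. It uses $O(n)$ registers.*

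*Moreover, $H,T\le np^{-n}$. Hence all three variants run in time polynomial in the input size and $\log(1/\varepsilon)$, in expectation for (c).*

### 3.5 On-demand value iteration

Let $X$ be a set of explored states containing the initial state $s_0$. For $i\in\{0,1\}$, form an MDP on $X$ by redirecting all transitions that leave $X$ to a new absorbing state of reward $i$. Run variant (a) or (b) on it with precision $\varepsilon/2$, and call the result $x^i$.

Put $l=x^0(s_0)-\varepsilon/2$ and $u=x^1(s_0)$. If $u-l<2\varepsilon$, return $(u+l)/2$. Otherwise add at least one unexplored successor to $X$ and repeat. Any rule may choose the new states.

**Corollary 1.** *In every round, $l\le v(s_0)\le u$. For every exploration rule, the procedure terminates with error less than $\varepsilon$. Apart from the cost of the rule, its time is polynomial in $\log(1/\varepsilon)$ and the encoding size of the explored part.*

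## 4 Conclusion

The guarantee of local VI can be obtained on every finite MDP in polynomial time with linear memory. The collapsed sets have to depend on the numerical data, and flows inversely proportional to the slacks identify suitable ones. Two questions remain. Can the $O(n^2m\Lambda)$ sweep bound be reached with $O(n)$ registers? Can the black-box variant be derandomized within the same memory?

## Appendix

### A Proof of Proposition 1

Let $k=|A|$. A state in $A$ has reward $0$. It moves to $\bot$ with probability $np$, to each state outside $A$ with probability $p$, and to each state in $A$ with probability
$$q=\frac{1-(2n-k)p}{k}\ge\frac1{2k}.$$
A state outside $A$ has reward $1-np$. It moves to each state with probability $p$ and to $\bot$ with probability $1-np$.

Then $B\mathbf 1\le\mathbf 1$, so every iterate satisfies $0\le x^*\le x\le\mathbf 1$. The maximum $z$ of $x^*$ on $A$ satisfies $z\le kqz+(n-k)p$, hence $z\le(n-k)/(2n-k)\le1/2$. A state of $A$ must therefore be lowered by at least $1/4$ in total.

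Outside $A$ we have $x^*\ge1-np$. So the updates whose set meets $S\setminus A$ have total step length at most $n^2p\le1/8$.

The slacks on $A$ always sum to at most $(1-kq)\sum_{s\in A}x(s)\le2npk$. Lowering a nonempty $C\subsetneq A$ by $\delta$ reduces the slack at each state of $C$ by at least $q\delta$. Hence $\delta\le4n^3p$. These updates must contribute at least $1/8$, which takes at least $1/(32n^3p)$ of them. ∎

### B Proof of Theorem 2

Put $e=x-x^*\ge0$, with $e_\bot=0$, and $W=\sum_a\mu_a\sigma_a(x)$. Let $f_{ij}$ be the total flow from $i$ to $j$, with $f_{\bot j}=0$. Since $\sigma_a(x^*)\ge0$,
$$e_{s_a}-\Delta_ae=\sigma_a(x)-\sigma_a(x^*)\le\sigma_a(x).$$
Multiply by $\mu_a$ and sum over the actions of any $C\subseteq S$. All terms of $W$ are nonnegative, so
$$\sum_{i\in C}\sum_jf_{ij}(e_i-e_j)\le W. \tag{2}$$

Let $0=z_0<\dots<z_k$ be the distinct values of $e$ on $S\cup\{\bot\}$, so $k\le n$. For $1\le l\le k$, put
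$$g_l=z_l-z_{l-1},\qquad C_l=\{i:e_i\ge z_l\},\qquad\text{and let}\quad Z=\sum_lg_l\,\mathrm{cut}(C_l).$$

Fix $z\ge0$, and let $C=\{i:e_i>z\}$ and $\varphi_i=\max(e_i-z,0)$. Say that $(i,j)$ *crosses* $C$ if exactly one of $i,j$ lies in $C$. Checking the four cases for the membership of $i$ and $j$ gives
$$\sum_{i\in C}\sum_jf_{ij}(e_i-e_j)=\sum_{i,j}f_{ij}(\varphi_i-\varphi_j)+\sum_{(i,j)\text{ crosses }C}f_{ij}|e_j-z|. \tag{3}$$

We can write $\varphi=\sum_lc_l\mathbf 1_{C_l}$ with $0\le c_l\le g_l$. By (SC),
$$\sum_{i,j}f_{ij}(\varphi_i-\varphi_j)=\sum_lc_l\big(\mathrm{out}(C_l)-\mathrm{in}(C_l)\big)\ge t\sum_i\varphi_i-\frac Z{4n}.$$
Together with (2) and (3), this yields
$$t\sum_i\varphi_i+\sum_{(i,j)\text{ crosses }C}f_{ij}|e_j-z|\le W+\frac Z{4n}. \tag{4}$$

First take $z=(z_{l-1}+z_l)/2$. Then $C=C_l$, and $|e_j-z|\ge g_l/2$ for all $j$. So (4) gives $g_l\,\mathrm{cut}(C_l)/2\le W+Z/(4n)$. Summing over $l$ gives $Z/2\le nW+Z/4$, that is, $Z\le4nW$.

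Now take $z=0$. Then $\varphi=e$, and (4) gives $t\sum_ie_i\le2W$. ∎

### C Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** A tilde marks quantities computed from the rounded flows. Flows inside $C$ cancel in the excess, so rounding changes both $\mathrm{exc}_t(C)$ and $\mathrm{cut}(C)$ by at most $\alpha\,\mathrm{cut}(C)$.

We have $c(C)\le\widetilde{\mathrm{cut}}(C)\le\kappa c(C)$. This is trivial if all edges are kept. In a maximum spanning forest, the endpoints of any edge are joined by a path of edges that are at least as heavy. Hence each of the at most $N$ edges crossing $C$ weighs at most $c(C)$.

If the maximum in Select is not positive, every $C$ satisfies
$$\mathrm{exc}_t(C)\le\Big(\frac{1+\alpha}{8n}+\alpha\Big)\mathrm{cut}(C)\le\frac{\mathrm{cut}(C)}{4n}.$$
Otherwise, since $1/(8n\kappa)=4\alpha$, the returned set satisfies
$$\mathrm{exc}_t(C)\ge\big(4\alpha(1-\alpha)-\alpha\big)\mathrm{cut}(C)\ge\alpha\,\mathrm{cut}(C).$$

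For $\kappa=1$, divide the edge weights by $8n$ and add a source. Join the source to each state of positive rounded excess, and join each state of negative rounded excess to $\bot$, with the absolute excess as capacity. The cut whose source side consists of $C$ and the source has capacity equal to a constant minus our objective. So a minimum cut between the source and $\bot$ gives a maximizer.

For $\kappa=N$, keep the current forest and a buffer of $n$ edges, and run Kruskal's algorithm whenever the buffer fills and at the end. Then maximize the objective from the leaves upward. At each vertex, record the optimum of its subtree with the vertex inside $C$ and with the vertex outside $C$, forcing $\bot$ outside. ∎

**Proof of Theorem 3.** Consider the run up to and including update number $K+1$, if there is one. Throughout this part, $0\le\beta\le\theta^2/(8n)$. Write $\bar\sigma_a=\sigma_a(x)-\beta$. Initially $\bar\sigma_a\ge\theta/2\ge\omega$.

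*One update.* Let $u=\delta\,\mathrm{cut}(C)$. The cut is positive because the MDP is stopping and all weights are positive. The update replaces $\bar\sigma_a$ by $(1+c_a)\bar\sigma_a+\omega$, where
$$c_a=\delta\mu_a\big(\Delta_a\mathbf 1_C-\mathbf 1_C(s_a)\big).$$
These numbers satisfy
$$\sum_ac_a=\delta\big(\mathrm{in}(C)-\mathrm{out}(C)\big),\qquad\sum_a|c_a|=u\le\frac\alpha2.$$
So $\bar\sigma_a\ge\omega$ is preserved, and $x$ remains a supersolution. In particular $0\le x^*\le x\le2\cdot\mathbf 1$ and $\bar\sigma_a\le2$. The potential
$$\Psi=t\sum_s\big(x(s)-x^*(s)\big)+\sum_a\ln\frac2{\bar\sigma_a}$$
is therefore nonnegative. Since $\ln(1+c)\ge c-c^2$ for $|c|\le1/2$, Lemma 1 shows that the update decreases $\Psi$ by at least
$$\delta\,\mathrm{exc}_t(C)-u^2\ge u(\alpha-u)\ge\alpha^2/16 .$$

*End of a phase.* Raise all rewards by $\beta$. In the resulting MDP, $x$ has slacks $\bar\sigma_a$, and $\sum_a\mu_a\bar\sigma_a=m$. The vector $x^*+(\beta/\theta)x_0$ is a supersolution there, because $x_0(s_a)-\Delta_ax_0\ge\theta$. So the new value is at most $x^*+(2\beta/\theta)\mathbf 1$. Theorem 2 and $t<8m/\theta$ give
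$$\sum_s\big(x(s)-x^*(s)\big)\le\frac{2m}t+\frac{2n\beta}\theta\le\frac{2m}t+\frac\theta4\le\frac{4m}t .$$
For $t=2^L$, this is at most $\theta$.

*Number of updates.* Initially $\Psi\le2n+m\ln(4/\theta)\le2mL$. Each of the $L$ doublings of $t$ adds at most $4m$. Hence the part of the run under consideration has at most $6mL\cdot16/\alpha^2=K$ updates. So update $K+1$ never occurs, and the argument covers the whole run.

Each update uses a second sweep to compute $\widetilde{\mathrm{cut}}(C)$. The largest power of two $\delta$ with $\delta\,\widetilde{\mathrm{cut}}(C)\le\alpha/3$ is an admissible step. In total there are at most $2K+L+1$ sweeps.

*Bit lengths.* We have $1/2\le\mu_a\le1/\omega$, so every step is a power of two that is at least $\alpha\omega/(8m)$. Also $\log(1/(\alpha\omega))=O(\log(m/\theta))$. This bounds the length of the entries of $x$. Positive flows lie in $[2^{-\ell-1},1/\omega]$, so they can all be rounded to multiples of the largest power of two below $\alpha2^{-\ell-1}$. The claimed bound follows. ∎

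### D Proof of Theorem 4

Fix $1\le t\le2^{L'}$. On vectors with positive slacks we have $\Phi_t\ge t\sum_sx^*(s)\ge0$, since $\rho_{sj}\le1$. For such a vector $x$, define the norm
$$\|d\|_x=\max_{s,j}\frac{|d(s)-d(j)|}{\rho_{sj}(x)},\qquad d(\bot)=0.$$
Then $t|d(s)|\le\|d\|_x$, and
$$|\sigma_a(x+d)-\sigma_a(x)|\le\sum_{j\ne s_a}\Delta(a,j)\,|d(s_a)-d(j)|\le n\,\sigma_a(x)\|d\|_x .$$
On the ball $\|d\|_x\le1/(2n)$, all slacks and all $\rho_{sj}$ therefore stay within a factor $2$ of their values at $x$, and their logarithms are $2n$-Lipschitz. So on this ball,
$$|\Phi_t(x+d)-\Phi_t(x+d')|\le3n^3\|d-d'\|_x. \tag{5}$$
Put $R=1/(8n^2)$.

**Lemma 2.** *If $\Phi_t(x+d)\ge\Phi_t(x)-\gamma$ whenever $\|d\|_x\le R$, then $t\sum_s(x(s)-x^*(s))\le5n^2$.*

*Proof.* As in Ekeland's variational principle, let $d$ minimize $\Phi_t(x+d)+\|d\|_x/(8n)$ over the ball of radius $R$, and put $y=x+d$. Comparison with $0$ gives $\|d\|_x\le8n\gamma=R/2$. The minimizer is thus interior, so $\Phi_t$ has a subgradient $\xi$ at $y$ with $|\xi\cdot d'|\le\|d'\|_x/(8n)$ for all $d'$.

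Each $-\ln\rho_{sj}$ is the maximum of the constant $\ln t$ and the smooth convex functions $\ln\Delta(a,j)-\ln\sigma_a$. Its subgradients are convex combinations of the gradients of the functions attaining the maximum. Decompose $\xi$ accordingly, let $\pi_{sj}(a)$ be the coefficient of action $a$, and put
$$\mu_a=\sum_j\frac{\pi_{s_aj}(a)}{\sigma_a(y)} .$$
Then $\sum_a\mu_a\sigma_a(y)\le n^2$, and $\xi\cdot\mathbf 1_C=\mathrm{exc}_t(C)$ for these weights.

Only maximizing functions have positive coefficients. So every pair $(s,j)$ crossing $C$ satisfies
$$\frac1{\rho_{sj}(y)}\le t+\sum_{a\in\mathsf{Av}(s)}\pi_{sj}(a)\frac{\Delta(a,j)}{\sigma_a(y)}\le t+\mathrm{cut}(C).$$
Hence $\|\mathbf 1_C\|_x\le2(t+\mathrm{cut}(C))$, and $\mathrm{exc}_t(C)\le(t+\mathrm{cut}(C))/(4n)$.

Halving the supply reduces the excess of a nonempty set by at least $t/2$, so (SC) holds with supply $t/2$. Theorem 2 gives $t\sum_s(y(s)-x^*(s))\le4n^2$. Finally, $t\sum_s|d(s)|\le nR\le1$. ∎

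Let $\nu$ be the largest power of two with $3n^22^{L'}\nu\le\gamma/16$.

**Lemma 3.** *Suppose that all slacks of $x$ are at least $\nu\theta/2$. There is a procedure $\mathrm{Guess}(x,t)$ that returns a vector $x'$ with the same slack bound such that, with probability at least $1/2$,*
$$\Phi_t(x')\le\min_{\|d\|_x\le R}\Phi_t(x+d)+\frac{3\gamma}8 .$$
*It uses $\mathrm{poly}(n)\cdot L'$ tests and stores $O(n)$ numbers.*

*Proof.* The procedure has three steps.

*Coordinates.* Let $\tilde\rho_{sj}$ be the largest power of two not exceeding $\rho_{sj}(x)$. Regard the pairs $(s,j)$ as undirected edges of these lengths. Generate them one at a time and compute a minimum spanning tree, with a buffer as in Lemma 1. For each of its $n$ edges $e$, let $C_e$ be the side of $e$ not containing $\bot$. Put
$$D(u)=\frac1{4n^2}\sum_eu_e\,\tilde\rho_e\mathbf 1_{C_e}.$$

The edge $e$ is a shortest edge crossing $C_e$. So $\|\tilde\rho_e\mathbf 1_{C_e}\|_x\le1$, and $\|D(u)\|_x\le\|u\|_1/(4n^2)$. Conversely, every $d$ is determined by its differences along the tree edges, and it equals $D(u)$ for some $u$ with $\|u\|_\infty\le8n^2\|d\|_x$. Hence $D([-1,1]^n)$ contains the ball of radius $R$. By (5), $G(u)=\Phi_t(x+D(u))$ is convex and $n$-Lipschitz for $\|\cdot\|_1$ on $[-2,2]^n$.

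*Search.* We use parameters $h,\zeta,\eta\in(0,1)$ and an integer $J$. Let $U$ be uniform on $[-1,1]^n$, and put $\bar G(u)=\mathbb E\,G(u+hU)$. On $[-1,1]^n$, this function is convex and differentiable, and $|\bar G-G|\le n^2h$.

Let $U^{i,\pm}$ be $U$ with coordinate $i$ replaced by $\pm1$. By the fundamental theorem of calculus,
$$g_i=\frac{G(u+hU^{i,+})-G(u+hU^{i,-})}{2h}\in[-n,n]$$
has expectation $\partial_i\bar G(u)$.

Start from $u=0$ and repeat the following $J$ times, each time with a fresh $U$. Compute a vector $\tilde g$ of multiples of $\zeta/2$ with $\|\tilde g-g\|_\infty\le\zeta$. Replace $u$ by $u-\eta\tilde g$, clipped to $[-1,1]^n$.

Let $u^*$ minimize $G$ on $[-1,1]^n$. Each new iterate $u'$ satisfies
$$\|u'-u^*\|_2^2\le\|u-u^*\|_2^2-2\eta\,\tilde g\cdot(u-u^*)+4\eta^2n^3 .$$
Sum over the steps, take expectations, and use convexity of $\bar G$. For the average $\bar u$ of the $J$ points at which gradients were estimated, we get
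$$\mathbb E\,G(\bar u)-G(u^*)\le2n^2h+2n\zeta+2\eta n^3+\frac n{2\eta J}.$$
Choose $h,\zeta,\eta,1/J$, in this order, as the largest powers of two that make the respective terms at most $\gamma/32$. All four are inverse polynomial in $n$. By Markov's inequality, $G(\bar u)\le G(u^*)+\gamma/4$ with probability at least $1/2$.

Computing $\tilde g$ requires only $O(\log2n)$ leading bits of each coordinate of $U$, and values of $G$ with inverse polynomial error. At all evaluation points, $\rho_{sj}\ge\nu\theta/4$. So $O(L')$ bisection steps for each pair suffice, and the terms of $\Phi_t$ can be added one at a time.

*Rounding.* Put $z=(1-\nu)(x+D(\bar u))+\nu x_0$. Since $\Phi_t\ge0$ and $\Phi_t(x_0)\le3n^22^{L'}$, convexity gives $\Phi_t(z)\le G(\bar u)+\gamma/16$. All slacks of $z$ and all $\rho_{sj}(z)$ are at least $\nu\theta$.

Obtain $x'$ by rounding $z$ to multiples of the largest power of two not exceeding $\gamma\nu\theta/(96n^3)$. Then $\|x'-z\|_z\le\gamma/(48n^3)$. So the slacks of $x'$ are at least $\nu\theta/2$, and (5) gives $\Phi_t(x')\le G(\bar u)+\gamma/8$. ∎

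**Correctness of Algorithm 2.** Every iterate $x$ is a supersolution. If step 3 succeeds, then (1) gives $y\le x^*\le x\le y+\theta\mathbf 1$.

**Running time.** Call $(x,t)$ *bad* if $t\sum_s(x(s)-x^*(s))>5n^2$. At a bad pair, Lemmas 2 and 3 show that a guess decreases $\Phi_t$ by at least $5\gamma/8$ with probability at least $1/2$. Such a guess is accepted. So the conditional probability that a phase ends at a given bad pair is at most $2^{-k}$. An attempt makes guesses at no more than $K'+L'+1$ pairs. With probability at least $1/2$, therefore, no phase ends at a bad pair. Assume this event.

The potential $\Phi_t(x)-t\sum_sx^*(s)$ is nonnegative and is initially at most $2n+n^2\ln(1/\theta)\le3n^2L'$. Each doubling of $t$ adds at most $5n^2+n^2\ln2\le6n^2$. Each accepted guess subtracts at least $\gamma/8$. So at most $K'$ guesses are accepted, and the attempt reaches step 3 with
$$0\le x(s)-x^*(s)\le5n^2\,2^{-L'}<\theta^2/2\qquad\text{for all }s.$$

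At each state $s$, choose an action $a$ with $\sigma_a(x^*)=0$. Then
$$\sigma_a(y)=\sigma_a(x)-\tfrac\theta2\big(x_0(s)-\Delta_ax_0\big)\le x(s)-x^*(s)-\theta^2/2<0,$$
so step 3 succeeds. The expected number of attempts is thus at most two, and each makes at most $k(K'+L'+1)$ guesses.

**Memory.** An accepted guess increases $\max(2,\max x)$ by at most $2$, so the entries of $x$ are always $O(K')$. All grids used have mesh $2^{-O(b+L')}$. Hence every stored number has $O(b+L')$ bits. ∎

### E Proof of Theorem 5

**Step 1.** The usual MEC algorithm needs to store only a partition of $S$, initially $\{S\}$. Call an action *internal* if all its successors lie in the block of its state. Replace the partition by the strongly connected components of the graph of internal actions, and repeat until nothing changes.

An end component is never split. At the end, every block with an internal action forms an end component together with its internal actions. So these are the MECs. There are at most $n$ rounds, and forward and backward reachability implement a round with $O(n^2)$ sweeps and $O(n)$ registers. Given the partition and $w$, a sweep of any derived model is simulated by one sweep of the input.

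**Step 2.** In a discounted model, the slacks of $2\cdot\mathbf 1$ are at least $2-\lambda-2(1-\lambda)=\lambda$, so it is a $\lambda$-start.

Fix a MEC $M$ with Bellman operator $B$ and value $g$. Choose $h$ with $Bh=h+g\mathbf 1$ and $0\le h\le H\mathbf 1$. Let $x_\lambda$ be the value of $M_\lambda$. Substitution shows that the Bellman operator of $M_\lambda$ does not increase $g\mathbf 1+\lambda h$ and does not decrease $g\mathbf 1+\lambda(h-H\mathbf 1)$. By (1),
$$|x_\lambda(s)-g|\le\lambda H\qquad\text{for all }s. \tag{6}$$

For $z=(1-\lambda)x_\lambda/\lambda$ we have $Bz-z=x_\lambda$. At a state maximizing $z-h$ we have $Bz-Bh\le z-h$, hence $x_\lambda\le g$ there. At a state minimizing $z-h$, the reverse inequality holds. So $\min x_\lambda\le g\le\max x_\lambda$.

The computed vector satisfies $x_\lambda\le x\le x_\lambda+\lambda\mathbf 1$, and therefore $\min x-\lambda\le g\le\max x$. When the loop stops,
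$$v(M)\le w(M)\le v(M)+\varepsilon/2. \tag{7}$$
By (6), $\mathrm{sp}(x)+\lambda\le2\lambda(H+1)$. So the loop stops at the latest when $\lambda\le\varepsilon/(4(H+1))$.

**Step 3.** The value of $Q^1_\lambda$ is at most $\lambda T$, so $\max y\le\lambda(T+1)$. The loop stops at the latest when $\lambda\le1/(2(T+1))$.

At that point $y$ is a supersolution of $Q^1_\lambda$ with entries in $[0,1/2]$. Every quotient action $a$ thus satisfies
$$y(s_a)\ge\lambda+(1-\lambda)\Delta_ay\ge\Delta_ay+\lambda/2 .$$
In $Q(w)$, the vector $\mathbf 1$ is a supersolution. So all slacks of $\mathbf 1+y$ are at least $\lambda/2\ge\theta$, and $\mathbf 1+y$ is a $\theta$-start.

**Step 4.** A run of the quotient takes $\mathsf{stay}$ at most once. By (7) and Theorem 1, the value of $Q(w)$ lies between $v$ and $v+\frac\varepsilon2\mathbf 1$. Solve adds at most $\theta\le\varepsilon/2$, which proves the error bound.

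**Cost.** In each loop $\log(1/\lambda)$ doubles, and its last value is $O(\Lambda)$. Since $\lambda\le1/m$, the sum of $\log(m/\lambda)$ over a loop is $O(\Lambda)$. Likewise $\log(m/\theta)=O(\Lambda)$.

Every derived model has at most $n$ states, $m$ actions and $2N$ transitions. Its data have $O(\ell+\Lambda)$ bits, and its start vector has $O(\Lambda)$ bits per entry. If the MECs have $n_i$ states and $m_i$ actions, then $\sum_in_i^2m_i\le n^2m$. Parts (a) and (b) now follow from Lemma 1 and Theorem 3.

Part (c) follows from Theorem 4. Indeed, a discounted Bellman update is an undiscounted one with rescaled argument and result, and the Bellman operator of $Q^1$ is that of $Q(0)$ plus $\mathbf 1$.

**Bounds on $H$ and $T$.** The value of $Q^1$ is attained by a positional strategy. Under it, every state has a path of at most $n$ transitions to $\bot$, and this path has probability at least $p^n$. Hence $T\le np^{-n}$.

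In a MEC, following shortest paths reaches a given state $j$ in expected time at most $np^{-n}$, for the same reason. Every action of the MEC satisfies $h(s_a)\ge\Delta_ah-1$. Summing this inequality until $j$ is reached gives $h(s)\ge h(j)-np^{-n}$ for all $s$. Hence $H\le np^{-n}$. ∎

### F Proof of Corollary 1

Let $v^0$ and $v^1$ be the values of the two truncated MDPs. Their runs agree with those of the original MDP until $X$ is left. Afterwards they earn the smallest and the largest possible reward, respectively. So $v^0(s_0)\le v(s_0)\le v^1(s_0)$, and Theorem 5 gives $l\le v(s_0)\le u$. The returned midpoint therefore has error less than $\varepsilon$.

If $X$ has no unexplored successor, the three values coincide and $u-l\le\varepsilon$, so the procedure stops. Every round that does not stop enlarges $X$. The number of rounds is thus at most the final size of $X$, and Theorem 5 bounds the cost of each. ∎
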